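# Degrees of ill-posedness and exact difficulty of inverse estimation in Hilbert scales for noise with an arbitrary eigenbasis

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05, 62C20, 65J20.

*Key words and phrases.* Ill-posed problems, Hilbert scales, coloured noise, degree of ill-posedness, difficulty, linear minimax estimator.

**Abstract.** An element of a ball in a Hilbert scale of Sobolev type is to be recovered from $y_\delta=Ax+\delta\xi$. The operator $A$ has dense range and acts along the scale, and $\xi$ is Gaussian with known covariance. The eigenvalues of the covariance are prescribed, but its eigenbasis is arbitrary. For positive eigenvalues which tend to zero and obey a doubling condition, all possible orders of the minimax error are characterized by one family of inequalities. It is also shown, for every bounded covariance, that the linear minimax error, if positive, is exactly the optimal error for some finite number of observations. The threshold given for this is best possible.

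## 1. Introduction

Let an element $x$ of a Hilbert space $X$ be observed through
$$y_\delta=Ax+\delta\xi, \tag{1.1}$$
where $A$ is compact and $\xi$ is random noise. A design $\varphi_1,\dots,\varphi_n\in X$ reduces (1.1) to the $n$ numbers $(y_\delta,\varphi_i)$. Let $\Delta_{n,\delta}$ be the infimum, over such designs and over linear estimators, of the worst root mean square error on a given set of solutions. The number $n$ is called the difficulty.

Mathé and Pereverzev (1999) studied this quantity for solutions of smoothness $\mu$ and operators which smooth by $a$ steps of a Hilbert scale. They introduced noises $\xi^\beta$ whose coordinates in an orthonormal basis are independent, with variances proportional to $k^{-2\beta}$, and obtained
$$\Delta_{n,\delta}\ge c\,\big(n^{-\mu}+\delta^{\mu/(\mu+\gamma)}\big),\qquad \gamma=a+\tfrac12-\beta. \tag{1.2}$$
Thus an analytical degree of ill-posedness $a$ and a statistical degree $1/2-\beta$ add up. The definition of $\xi^\beta$ admits any basis, whereas the proof of (1.2) uses the singular basis of $A$. Since the noise comes from the measuring device, there is no reason for the two to agree. We therefore ask which precisions can occur when only the eigenvalues of the noise are given, and at what difficulty.

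Rates for coloured noise are usually derived by diagonalizing the covariance, at least approximately, together with the operator, or by linking it to the scale; see Johnstone (1999) and Agapiou, Larsson and Stuart (2013). Bissantz et al. (2007) give upper bounds for general noise. For a single problem without any alignment, Juditsky and Nemirovski (2018) and Pathak, Wainwright and Xiao (2024) describe the risk by a convex program, up to logarithmic or constant factors. These results do not say which functions of $\delta$ are compatible with a given spectrum. As to the difficulty, the linear minimax estimator of Pinsker (1980) has finite rank, but his formula is confined to the diagonal case.

Theorem 4.1 describes all possible orders, under the assumptions of Section 2 and a doubling condition on the eigenvalues. For $\xi^\beta$, the degrees $\gamma$ which occur fill exactly the interval
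$$[0,\,a+\tfrac12-\beta]\quad\text{if }0<\beta\le\tfrac12,\qquad\qquad [0,\,a)\quad\text{if }\beta>\tfrac12 .$$
So the sum in (1.2) is the largest degree for $\beta\le1/2$, and it can be exceeded for $\beta>1/2$. Theorem 5.1 shows that, whenever the degree $\gamma$ is positive, $\Delta_{n,\delta}$ becomes exactly constant in $n$ from some $n\asymp\delta^{-1/(\mu+\gamma)}$ on. To our knowledge both theorems are new.

## 2. Setup

Let $X$ be real, with orthonormal basis $\{f_k\}_{k\ge1}$. Let $L^{-1}f_k=l_kf_k$, where $l_k$ is nonincreasing and $l_k\asymp k^{-1}$. The spaces $X_\nu$ of the Hilbert scale have the norms $\|x\|_\nu=\|L^\nu x\|$. Fix $a,\mu,R>0$. We assume that $A$ has dense range and that, for some $d,D>0$,
$$d\|x\|_{-a}\le\|Ax\|\le D\|x\|_{-a},\qquad x\in X. \tag{2.1}$$
The solution belongs to
$$X_\mu^R=\{Kz:\ \|z\|\le1\},\qquad K=RL^{-\mu}.$$
The eigenvalues of $K$ are $s_k=Rl_k^\mu\asymp k^{-\mu}$. The letter $c$ stands for positive constants which may change from line to line.

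The noise is a centered, possibly generalized, Gaussian element with $\mathbf E(f,\xi)(g,\xi)=(Cf,g)$. The operator $C$ is bounded and known, and designs and estimators may depend on it. Then
$$\Delta_{n,\delta}(C)^2=\inf_{\operatorname{rank}G\le n}\big\{\|K-GAK\|^2+\delta^2\operatorname{tr}(GCG^*)\big\}. \tag{2.2}$$
The expression in braces is the risk of $G$, the sum of squared bias and variance. Put $\Delta_\delta(C)=\inf_n\Delta_{n,\delta}(C)$. Let $\Delta^*_\delta(C)\le\Delta_\delta(C)$ be the minimax error of all measurable estimators based on (1.1). All these errors are nondecreasing in $\delta^2C$, because one can add independent noise to the data.

An estimator of rank $n$ has bias at least $s_{n+1}$, and any estimator can be projected onto $f_1,\dots,f_n$. Hence
$$\max\{s_{n+1}^2,\Delta_\delta^2\}\le\Delta_{n,\delta}^2\le s_{n+1}^2+\Delta_\delta^2 . \tag{2.3}$$
The order of $\Delta_{n,\delta}$ is therefore determined by that of $\Delta_\delta$.

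For a positive nonincreasing null sequence $\lambda=(\lambda_k)$, let $\mathcal C(\lambda)$ be the set of operators $\sum_k\lambda_k\,u_k\otimes u_k$, where $\{u_k\}$ runs through all orthonormal bases. Up to a constant factor, the noises $\xi^\beta$ correspond to $\lambda_k=k^{-2\beta}$.

*Remark 2.1.* By (2.1) and the density of the range, $A=UL^{-a}$ with an isomorphism $U$ of $X$. Applying $U^{-1}$ to the data replaces $(A,C)$ by $(L^{-a},\tilde C)$, where $\tilde C=U^{-1}C(U^{-1})^*$, and changes none of the errors. The approximation numbers of $C$ and $\tilde C$ have the same order.

Conversely, let $C'$ be an injective covariance with eigenvalues of order $\lambda_k$. Then $UC'U^*$ has the same properties. Keeping its eigenvectors and replacing its eigenvalues by $\lambda_k$, we get $C\in\mathcal C(\lambda)$ with $c^{-1}C'\le\tilde C\le cC'$.

We call a nondecreasing function $\rho:(0,1]\to(0,1]$ a *rate* if $\rho(1)=1$, $\rho(0+)=0$ and $\rho(\delta)/\delta$ is nonincreasing. Rates are continuous. By (2.2), the function $\Delta_\delta(C)$ either vanishes identically or is a multiple of a rate. Given a rate, put
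$$\delta_j=\max\{\delta:\rho(\delta)=2^{-j\mu}\},\qquad v_j=4^{-j(\mu+a)}\delta_j^{-2},\qquad j=0,1,\dots \tag{2.4}$$
Then $\rho(\delta_j)=(\delta_j\sqrt{v_j})^{\mu/(\mu+a)}$. So $v_j$ is the squared norm of a deterministic noise which would cause an error of the same order at resolution $2^j$.

The decisive condition is that, for some constant $M$,
$$\sum_{j=0}^J\min\Big\{1,\frac{v_j}{\alpha}\Big\}\le M\sum_{k=1}^{2^J}\log\Big(1+\frac{\lambda_k}{\alpha}\Big)\qquad\text{for all }J\ge0,\ \alpha>0. \tag{2.5}$$

## 3. Upper bounds by regression on higher frequencies

By Remark 2.1 we may take $A=L^{-a}$ in this section.

### 3.1. Description of the method

The high frequencies of the data contain almost no signal. We use them to predict the noise in the low frequencies, as with control variates.

Fix $J\ge0$ and $\alpha>0$. Let $P_j$ be the orthogonal projector onto $\operatorname{span}\{f_1,\dots,f_{2^j}\}$, and let $P_{-1}=0$. For $0\le i\le J$ put
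$$\xi_i=(P_i-P_{i-1})\xi,\qquad \zeta_i=\xi_i+\sqrt\alpha\,\eta_i .$$
Here the $\eta_i$ are standard Gaussian vectors in the respective blocks, independent of each other and of $\xi$. Write $\zeta_{>j}=\zeta_{j+1}+\dots+\zeta_J$, and define the matrix $\Gamma_j$ by
$$\mathbf E(P_j\xi\mid\zeta_{>j})=\Gamma_j\zeta_{>j},\qquad \Gamma_J=0 .$$
This is a Tikhonov regularized regression with parameter $\alpha$. Our estimators are
$$G_jy=L^a\big(P_jy-\Gamma_j(P_J-P_j)y\big),\qquad 0\le j\le J. \tag{3.1}$$
The constants below do not depend on $j$, $J$, $\alpha$ or $\delta$.

### 3.2. Estimate of the bias and the variance

Both are controlled by
$$w_j=\alpha^{-1}4^{-aj}\,\mathbf E\|L^a(P_j\xi-\Gamma_j\zeta_{>j})\|^2 .$$

**Lemma 3.1.** *For $0\le j\le J$ and all $\delta>0$,*
$$\Delta_\delta(C)^2\le c\,4^{-j\mu}(1+w_j)+\delta^2\alpha\,4^{aj}w_j .$$

*Proof.* The independence of $\xi$ and the $\eta_i$ gives
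$$\alpha4^{aj}w_j=\operatorname{tr}(G_jCG_j^*)+\alpha\|L^a\Gamma_j\|_{HS}^2 .$$
This bounds the variance, and it shows that $\|L^a\Gamma_j\|^2\le4^{aj}w_j$. For the bias, write
$$x-G_jAx=(I-P_j)x+L^a\Gamma_j(P_J-P_j)L^{-a}x .$$
It remains to use that $\|(I-P_j)x\|\le c2^{-j\mu}$ and $\|(P_J-P_j)L^{-a}x\|\le c2^{-j(\mu+a)}$ on $X_\mu^R$. ∎

Put $\Psi=\log\det(I+\alpha^{-1}P_JCP_J)$. The next lemma shows that all resolutions have to share this one quantity.

**Lemma 3.2.** *There is a set $\mathcal B\subset\{0,\dots,J\}$ with at most $c\Psi$ elements such that*
$$w_j\le c\quad(j\notin\mathcal B),\qquad\qquad \sum_{j\notin\mathcal B}w_j\le c\Psi .$$

*Proof.* Let
$$\Psi_i=\log\det\big(\alpha^{-1}\operatorname{Cov}(\zeta_i,\dots,\zeta_J)\big),\qquad \Psi_{J+1}=0,\qquad \psi_i=\Psi_i-\Psi_{i+1}.$$
Then $\sum_i\psi_i=\Psi$. For $i\le j$ let $\Sigma_{ij}$ be the conditional covariance of $(\xi_i,\dots,\xi_j)$ given $\zeta_{>j}$. Schur's determinant formula, which is the chain rule for Gaussian entropy, yields
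$$S_{ij}:=\psi_i+\dots+\psi_j=\log\det(I+\alpha^{-1}\Sigma_{ij}).$$
In particular $\psi_i\ge0$ and $\alpha^{-1}\operatorname{tr}\Sigma_{ij}\le e^{S_{ij}}-1\le S_{ij}e^{S_{ij}}$. The norm of $L^a$ on the $i$-th block is at most $c2^{ai}$. Hence
$$w_j\le c\sum_{i=0}^j4^{-a(j-i)}S_{ij}e^{S_{ij}} . \tag{3.2}$$

Let $\mathcal B$ consist of those $j$ for which $S_{ij}>(j-i+1)\,a\log2$ for some $i\le j$. We count them as in the rising sun lemma. Take the largest $j\in\mathcal B$ and a corresponding interval $[i,j]$, then the largest element of $\mathcal B$ below $i$, and so on. The intervals are disjoint and cover $\mathcal B$. Their total length is at most $\Psi/(a\log2)$.

For $j\notin\mathcal B$, (3.2) gives
$$w_j\le c\sum_{i\le j}2^{-a(j-i)}S_{ij}.$$
The right side is bounded, because $S_{ij}\le c(j-i+1)$. After an exchange of summations it is also at most $c\sum_{i\le j}2^{-a(j-i)}\psi_i$. Summation over $j$ completes the proof. ∎

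### 3.3. Convergence rates

**Theorem 3.1.** *Let (2.1) hold, and let $C$ be any bounded covariance, with approximation numbers $\lambda_k$. Every rate $\rho$ with $\rho(\delta)\le c\,\Delta_\delta(C)$ on $(0,1]$ satisfies (2.5).*

*Proof.* The passage to $A=L^{-a}$ affects only the constant $M$, since $\log(1+\kappa t)\le\kappa\log(1+t)$ for $\kappa\ge1$.

Apply the lemmas with $J+p$ in place of $J$, where $p$ will be chosen shortly. If $j\le J$ and $j+p\notin\mathcal B$, then
$$4^{-j\mu}=\rho(\delta_j)^2\le c_1\big(4^{-(j+p)\mu}+\delta_j^2\,\alpha\,4^{a(j+p)}w_{j+p}\big),$$
with $c_1$ independent of $p$. Fix $p$ so that $c_14^{-p\mu}\le1/2$. Then $v_j/\alpha\le c\,w_{j+p}$ for these $j$.

Each remaining $j$ contributes at most $1$ to the left side of (2.5). By Lemma 3.2 this side is at most $c\Psi$. Finally, compression does not increase approximation numbers, so
$$\Psi\le\sum_{k\le2^{J+p}}\log(1+\lambda_k/\alpha)\le2^p\sum_{k\le2^J}\log(1+\lambda_k/\alpha).\qquad ∎$$

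Multiplying (2.5) by $\alpha$ and letting $\alpha\to\infty$, we obtain
$$\sum_{j\le J}v_j\le M\sum_{k\le2^J}\lambda_k . \tag{3.3}$$
This limit corresponds to plain truncation, $\Gamma_j=0$. Corollary 4.1 will show that it does not suffice to describe the rates when $\beta>1/2$.

## 4. Lower bounds and attainable rates

Condition (2.5) is the only restriction.

**Theorem 4.1.** *Let the assumptions of Section 2 hold. Let $\lambda$ be a positive nonincreasing null sequence such that, for some $q\ge1$,*
$$\lambda_k\le2^q\lambda_{2k},\qquad k\ge1. \tag{4.1}$$
*For a rate $\rho$ the following are equivalent.*

1. *$\Delta_\delta(C)\asymp\rho(\delta)$ on $(0,1]$ for some $C\in\mathcal C(\lambda)$.*
2. *$\Delta^*_\delta(C)\asymp\rho(\delta)$ on $(0,1]$ for some $C\in\mathcal C(\lambda)$.*
3. *Condition (2.5) holds.*

*In this case the same $C$ can be taken in 1 and 2, and $\Delta_{n,\delta}(C)\asymp n^{-\mu}+\rho(\delta)$.*

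We shall place some of the eigenvalues at suitable frequencies and then supply the full spectrum in a way that does no harm. This needs three lemmas. The first is the standard rectangle bound, see Donoho, Liu and MacGibbon (1990).

**Lemma 4.1.** *Let $A=L^{-a}$, $C_1f_k=\sigma_k^2f_k$ and $T_n=\sum_{k\le n}l_k^{-2a}\sigma_k^2$. With an absolute constant $c$, for all $n\ge1$,*
$$c\min\{s_n^2,\delta^2T_n\}\le\Delta^*_\delta(C_1)^2\le\Delta_\delta(C_1)^2\le s_{n+1}^2+\delta^2T_n .$$

*Proof.* Truncation gives the upper bound. For the lower bound let $T_n>0$ and $\vartheta^2=\min\{1,s_n^2/(\delta^2T_n)\}$. All points $\sum_{k\le n}\pm\vartheta\delta\sigma_kl_k^{-a}f_k$ lie in $X_\mu^R$. Choose the signs independently and uniformly. The signal-to-noise ratio of each nonzero coordinate is at most one. So any estimator misses its sign with probability bounded below by an absolute constant, and the Bayes risk is at least $c\vartheta^2\delta^2T_n$. ∎

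The second lemma distributes the eigenvalues by the earliest deadline rule of scheduling theory.

**Lemma 4.2.** *Assume (2.5) and (4.1). There are $\varepsilon>0$ and pairwise disjoint sets $I_j\subset\{1,\dots,2^{j+1}\}$ such that*
$$\varepsilon v_j\le\lambda_{2^j}+\sum_{k\in I_j}\lambda_k,\qquad j\ge0 .$$

*Proof.* Treat $j=0,1,\dots$ in turn. If $\varepsilon v_j\le\lambda_{2^j}$, put $I_j=\emptyset$. Otherwise run through $k=1,\dots,2^{j+1}$ and put into $I_j$ each unused $k$ with $\lambda_k\le\varepsilon v_j$. Stop as soon as the sum of these $\lambda_k$ reaches $\varepsilon v_j$. The sum never exceeds $2\varepsilon v_j$.

Suppose that at step $J$ the sum fails to reach $\varepsilon v_J$. After this step all $k\in[2^J,2^{J+1}]$ are used. Let $m$ be the largest unused index below $2^J$, with $m=0$ if there is none. Put $S=\sum_{m<k\le2^{J+1}}\lambda_k$. If $m=0$, then (3.3) gives $S\le2M\varepsilon S$.

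Let $m\ge1$. An index $k>m$ can have entered $I_j$ only if $\varepsilon v_j<\lambda_m$, for otherwise $m$ would have entered first. Hence (2.5) with $\alpha=\lambda_m/\varepsilon$ gives
$$S\le2\sum_{j\le J}\min\{\varepsilon v_j,\lambda_m\}\le2M\lambda_m\sum_{k\le2^J}\log\Big(1+\varepsilon\frac{\lambda_k}{\lambda_m}\Big).$$
The terms with $k>m$ contribute at most $2M\varepsilon S$.

For $k\le m$, condition (4.1) gives $\lambda_k/\lambda_m\le(2m/k)^q$. Since $\log(1+t)\le2q\,t^{1/(2q)}$, these terms contribute at most $c\,\varepsilon^{1/(2q)}m\lambda_m$. Moreover $m\lambda_m\le2^qm\lambda_{2m}\le2^qS$, because $2m\le2^{J+1}$.

In both cases $S\le c(\varepsilon+\varepsilon^{1/(2q)})S$, with $c$ independent of $J$, $m$ and $\varepsilon$. For small $\varepsilon$ this is impossible. ∎

The third lemma provides noise which can be removed completely. Its second part is a category form of the theorem of von Neumann (1929) on disjoint operator ranges; see also Fillmore and Williams (1971).

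**Lemma 4.3.** *Let $C_1$ be a compact covariance and $T=(AK^2A^*+C_1)^{1/2}$.*

*(a) Let $C_2$ be an injective covariance with $\operatorname{ran}T\cap\operatorname{ran}C_2^{1/2}=\{0\}$. Then $\Delta_{n,\delta}(C_1+C_2)=\Delta_{n,\delta}(C_1)$ for all $n$ and $\delta$.*

*(b) Let $C_0\in\mathcal C(\lambda)$. The hypothesis of (a) holds for $C_2=OC_0O^*$, for all $O$ in a dense $G_\delta$ subset of the orthogonal group with the norm topology.*

*Proof.* (a) The operator $T$ is injective, as $A$ has dense range. If $(g_1,g_2)$ is orthogonal to all pairs $(Tg,C_2^{1/2}g)$, then $Tg_1+C_2^{1/2}g_2=0$, whence $g_1=g_2=0$. These pairs are therefore dense in $X\oplus X$.

Consequently each design element $\varphi_i$ can be replaced by some $\varphi_i'$ for which
$$\|KA^*(\varphi_i'-\varphi_i)\|,\qquad\|C_1^{1/2}(\varphi_i'-\varphi_i)\|,\qquad\|C_2^{1/2}\varphi_i'\|$$
are arbitrarily small. The risk of $\sum_i(\cdot,\varphi_i')x_i$ under $C_1+C_2$ is then arbitrarily close to that of $\sum_i(\cdot,\varphi_i)x_i$ under $C_1$. The opposite inequality is monotonicity.

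(b) Both $\operatorname{ran}C_0^{1/2}\setminus\{0\}$ and $\operatorname{ran}T$ are countable unions of compact sets. By Baire's theorem it suffices to show that, for compact sets $Y\not\ni0$ and $Y'$, the open set $\{O:OY\cap Y'=\emptyset\}$ is dense.

Fix $O$, a small angle $\vartheta>0$, and $\varepsilon>0$. Choose a finite-dimensional space $F$ within distance $\varepsilon$ of every point of $OY\cup Y'$. Let $O'$ rotate $F$ by the angle $\vartheta$ towards a copy of $F$ in $F^\perp$. Then $\|O'-I\|\le\vartheta$, and for $z\in OY$,
$$\operatorname{dist}(O'z,F)\ge(\|z\|-\varepsilon)\sin\vartheta-\varepsilon .$$
For small $\varepsilon$ this exceeds $\varepsilon$ uniformly in $z$. Thus $O'OY\cap Y'=\emptyset$. ∎

*Proof of Theorem 4.1.* Since $\Delta_\delta^*\le\Delta_\delta$, each of 1 and 2 implies 3 by Theorem 3.1.

Assume 3, and work first with the operator $L^{-a}$. The numbers $V_j=4^{aj}v_j=(\rho(\delta_j)/\delta_j)^2$ are nondecreasing. With $V_{-1}=0$, put
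$$e_j=4^{-aj}(V_j-V_{j-1})\in[0,v_j].$$
By Lemma 4.2, $e_j$ is a sum of $|I_j|+1$ nonnegative numbers, bounded respectively by $\lambda_{2^j}/\varepsilon$ and by $\lambda_k/\varepsilon$, $k\in I_j$. Use these numbers as values $\sigma_i^2$ at distinct positions $i\in[2^{j+2},2^{j+3})$. Set all other $\sigma_i$ to zero, and let $C_1f_i=\sigma_i^2f_i$.

Each $\lambda_k$ has been used at most twice. So the $k$-th approximation number of $C_1$ is at most $\lambda_{\lceil k/2\rceil}/\varepsilon\le c\lambda_k$.

For $n=2^{j+3}-1$ we have $T_n\asymp V_j$, and therefore $\delta_j^2T_n\asymp4^{-j\mu}\asymp s_n^2$. Apply Lemma 4.1 at the points $\delta_j$ and monotonicity between them. For every fixed $\kappa>0$ this gives
$$\Delta^*_\delta(\kappa C_1)\asymp\Delta_\delta(\kappa C_1)\asymp\rho(\delta). \tag{4.2}$$

Choose $C_2\in\mathcal C(\lambda)$ by Lemma 4.3(b), and put $C'=C_1+C_2$. This operator is injective. Its $k$-th eigenvalue lies between $\lambda_k$ and $c\lambda_{\lceil k/2\rceil}$, so it has the order $\lambda_k$. Remark 2.1 provides $C\in\mathcal C(\lambda)$ with $c^{-1}C_1\le\tilde C\le cC'$. By Lemma 4.3(a),
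$$\Delta_\delta^*(c^{-1}C_1)\le\Delta_\delta^*(\tilde C)\le\Delta_\delta(\tilde C)\le c\,\Delta_\delta(C')=c\,\Delta_\delta(C_1).$$
The errors for $(L^{-a},\tilde C)$ are those for $(A,C)$. The assertions follow from (4.2) and (2.3). ∎

**Corollary 4.1.** *Let $\beta>0$. A rate $\rho$ is the order of the minimax error for $\xi^\beta$ in some orthonormal basis if and only if*
$$\begin{aligned}
&\rho(\delta)\le c\,\delta^{\mu/(\mu+a+1/2-\beta)}\ \text{ for }0<\delta\le1, &&\text{when }\beta<1/2,\\
&v_0+\dots+v_J\le c\,(J+1)\ \text{ for }J\ge0, &&\text{when }\beta=1/2,\\
&\#\{j:v_j\ge\alpha\}\le c\,\alpha^{-1/(2\beta)}\ \text{ for }\alpha>0, &&\text{when }\beta>1/2 .
\end{aligned}$$
*In particular, the order $\delta^{\mu/(\mu+\gamma)}$ occurs exactly for $0\le\gamma\le a+1/2-\beta$ if $\beta\le1/2$, and exactly for $0\le\gamma<a$ if $\beta>1/2$. In the latter case the order*
$$\big(\delta\log^{-b}(e/\delta)\big)^{\mu/(\mu+a)} \tag{4.3}$$
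*occurs exactly for $b\ge\beta$.*

*Proof.* Let $\lambda_k=k^{-2\beta}$. The sum on the right of (2.5) is at least $N\log2$, where $N=\sum_{k\le2^J}\min\{1,\lambda_k/\alpha\}$. Note that $J+1\le2^J$.

For $\beta\le1/2$ the stated condition is equivalent to (3.3), by (2.4). It is thus necessary. Conversely, assume (3.3). If $\lambda_{J+1}\ge\alpha$, then $N\ge J+1$ and (2.5) is trivial. Otherwise
$$\alpha N\ge\sum_{J<k\le2^J}\lambda_k\ge c\sum_{k\le2^J}\lambda_k ,$$
and (2.5) follows from (3.3).

For $\beta>1/2$ necessity follows from
$$\sum_k\log(1+\lambda_k/\alpha)\le\int_0^\infty\log(1+t^{-2\beta}/\alpha)\,dt=c\,\alpha^{-1/(2\beta)} .$$
Conversely, the condition says that the $k$-th largest of the $v_j$ is at most $c\lambda_k$. The left side of (2.5) is then at most $cN$.

For the power rate, $v_j=4^{j(\gamma-a)}$, and $\gamma\ge0$ is forced by the definition of a rate. The function (4.3) becomes a rate after replacing $e$ by a large constant and normalizing, and then $v_j\asymp(j+1)^{-2b}$. ∎

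*Remark 4.1.* The zero function occurs as well. By Lemma 4.3 with $C_1=0$, an arbitrarily small rotation of the noise basis can give $\Delta_{n,\delta}=s_{n+1}$ for all $n$ and $\delta$. So for $\beta>0$ some hypothesis on the basis is indispensable in (1.2).

*Remark 4.2.* For $\beta=1/2+\varepsilon$, Remark 4.1 of Mathé and Pereverzev (1999) places the error between $\delta^{\mu/(\mu+a-\varepsilon)}$ and $\delta^{\mu/(\mu+a)}$. For $\varepsilon<a$ the first is the true order in the diagonal case, by Lemma 4.1. By (4.3), the exponent of the second cannot be improved for all bases, however large $\varepsilon$ is. Yet no fixed noise with $\mathbf E\|\xi\|^2<\infty$ has exactly the second order, since (3.3) gives $\sum_jv_j<\infty$.

## 5. The exact difficulty

We now consider linear estimators and ask when further observations are of no use at all. Put
$$n^*(\delta)=\inf\{n:\ \Delta_{n,\delta}(C)=\Delta_\delta(C)\}.$$

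We start from finitely many data $Bz+\eta$, where $x=Kz$, the operator $B:X\to\mathbb R^N$ is bounded, and $\eta$ is standard Gaussian. The risk $\|K-GB\|^2+\|G\|_{HS}^2$ is strongly convex in $G:\mathbb R^N\to X$, so it has a unique minimizer.

Write $E=K-GB$ and $t=\|E\|>0$. As $E$ is compact, the space $Z=\{z:\|Ez\|=t\|z\|\}$ has finite dimension. The subdifferential of a maximum is the convex hull of the gradients at the maximizers. Hence $G$ is the minimizer if and only if
$$G=E\,\Omega B^*\quad\text{for some }\Omega\ge0\text{ with }\operatorname{tr}\Omega=1,\ \operatorname{ran}\Omega\subset Z . \tag{5.1}$$
Conditions of this kind go back to Läuter (1975). We combine (5.1) with the volume argument behind Weyl's inequalities.

**Lemma 5.1.** *Let the minimizer have rank $m\ge1$, bias $t$ and risk $r$. There are $h_1\ge\dots\ge h_m>0$ such that*
$$r\le t^2(1+h_1),\qquad\qquad\prod_{i=1}^jt(1+h_i)\le s_1\cdots s_j\quad(1\le j\le m).$$

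*Proof.* Let $h_i$ be the positive eigenvalues of $B\Omega B^*$, with orthonormal eigenvectors $p_i$, and put $z_i=\Omega B^*p_i\in Z$. Since $Bz_i=h_ip_i$, the $z_i$ are linearly independent. The operator $\Omega B^*$ vanishes on the kernel of $B\Omega B^*$, and $Gp_i=Ez_i$. So there are exactly $m$ positive eigenvalues. Moreover,
$$Kz_i=Ez_i+GBz_i=(1+h_i)Ez_i .$$

The map $E/t$ is isometric on $Z$. Hence $K$ multiplies the volume of the parallelepiped spanned by $z_1,\dots,z_j$ by $\prod_{i\le j}t(1+h_i)$. This factor cannot exceed $s_1\cdots s_j$. Finally,
$$\|G\|_{HS}^2=t^2\|\Omega B^*\|_{HS}^2\le t^2\,\|\Omega^{1/2}\|_{HS}^2\,\|\Omega^{1/2}B^*\|^2=t^2h_1 .\qquad ∎$$

**Theorem 5.1.** *Let the assumptions of Section 2 hold, and put $\theta_n=s_1(s_2\cdots s_{n+1})^{1/n}$ for $n\ge1$.*

*(a) For every bounded covariance $C$ and every $\delta>0$,*
$$\Delta_{n,\delta}(C)^2\le\max\{\Delta_\delta(C)^2,\ \theta_n\}. \tag{5.2}$$
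*In particular, $n^*(\delta)<\infty$ whenever $\Delta_\delta(C)>0$.*

*(b) For each $n$ and $\delta$ there are covariances of finite rank with $\Delta_{n,\delta}>\Delta_\delta$ and with $\Delta_\delta^2$ arbitrarily close to $\theta_n$. So $\theta_n$ cannot be replaced in (5.2) by a smaller number.*

*(c) If $\Delta_\delta(C)\asymp\delta^{\mu/(\mu+\gamma)}$ with $\gamma>0$, then $n^*(\delta)\asymp\delta^{-1/(\mu+\gamma)}$ as $\delta\to0$.*

*Proof.* (a) Given $\varepsilon>0$, take an estimator with a linearly independent finite design and risk below $\Delta_\delta^2+\varepsilon$. The same bound holds under the covariance $C+\tau I$ if $\tau>0$ is small. Under this covariance the data can be whitened to the form $Bz+\eta$. Let $G$ be the corresponding minimizer, with $m,t,r$ as in Lemma 5.1. Then $\Delta_\delta^2\le r<\Delta_\delta^2+\varepsilon$, and the risk of $G$ under $C$ is at most $r$.

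Suppose that $m>n$, and put $u=t(1+h_1)$. The lemma gives $u\le s_1$ and $ut^n<s_1\cdots s_{n+1}$. Therefore
$$r\le ut=(u^{n-1}\cdot ut^n)^{1/n}<\theta_n .$$
So if $\Delta_\delta^2\ge\theta_n$, then $m\le n$ for every $\varepsilon$, and $\Delta_{n,\delta}=\Delta_\delta$.

Now let $\Delta_\delta^2<\theta_n$. We may assume $\theta_n<s_1^2$, since the zero estimator has risk $s_1^2$. The function $\tau\mapsto\Delta_\delta(C+\tau I)^2$ is an infimum of nondecreasing affine functions, so it is continuous on $[0,\infty)$. It tends to $s_1^2$, because each risk is at least
$$(s_1-\|G\|\,\|AK\|)_+^2+\delta^2\tau\|G\|^2 .$$
Choose $\tau$ at which it equals $\theta_n$. By the first case, $\Delta_{n,\delta}(C)^2\le\Delta_{n,\delta}(C+\tau I)^2=\theta_n$.

(b) We may take $A=L^{-a}$. Let $F=\operatorname{span}\{f_1,\dots,f_{n+1}\}$ and $g=(s_2\cdots s_{n+1})^{1/n}$.

We use the theorem of Horn (1954), see also Horn and Johnson (1991, Section 3.6). Suppose two positive nonincreasing $n$-tuples have the same product, and each initial product of the first is at most that of the second. Then they are the eigenvalues and the singular values, respectively, of a real matrix.

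If $s_2>s_{n+1}$, then $g^{j-1}<s_2\cdots s_j$ for $2\le j\le n$. So there is a real matrix with singular values $s_2,\dots,s_{n+1}$ and with distinct positive eigenvalues $x_2,\dots,x_{n+1}$ arbitrarily close to $g$. If $s_2=s_{n+1}$, take $gI$. Add the $1\times1$ block $x_1=s_1$ and conjugate by a suitable orthogonal matrix. This gives an operator $W$ on $F$ with $\|Wz\|=\|Kz\|$, and a basis of unit vectors $z_i$ with $Wz_i=x_iz_i$.

Choose $0<t<\min x_i$ and weights $\omega_i>0$ with sum one. Put $h_i=x_i/t-1$. With the standard basis $p_i$ of $\mathbb R^{n+1}$, define
$$\Omega=\sum_i\omega_i\,z_i\otimes z_i,\qquad Bz_i=\sqrt{h_i/\omega_i}\;p_i,\qquad Gp_i=\frac{\sqrt{h_i\omega_i}}{1+h_i}\,Kz_i .$$
Then $E=K-GB=tKW^{-1}$ is $t$ times an isometry of $F$, and $G=E\Omega B^*$. By (5.1), applied on $F$, the estimator $G$ is the unique minimizer there. It has rank $n+1$ and risk
$$r=t^2\Big(1+\sum_i\omega_ih_i\Big)=t\sum_i\omega_ix_i .$$
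Taking $\omega_1$ near $1$ and $t$ near $g$ makes $r$ arbitrarily close to $\theta_n$.

Let $\xi=\delta^{-1}AKB^{-1}\eta$. The data in $F$ are equivalent to $Bz+\eta$, and all other coordinates are free of noise. Recovering sufficiently many of the latter exactly gives $\Delta_\delta^2\le r$. Restricting $x$ to $F$ and projecting estimators onto $F$ gives $\Delta_\delta^2\ge r$. It also gives $\Delta_{n,\delta}^2>r$, since the risk on $F$ is strongly convex and $G$ has positive distance from the matrices of rank at most $n$.

(c) The lower bound follows from $s_{n^*+1}\le\Delta_\delta$, see (2.3).

For the upper bound take $G$ as in (a), with $\varepsilon\le\Delta_\delta^2$. Using the same estimator at the noise level $\kappa\delta$, where $0<\kappa<1$, we get
$$c\,\kappa^{2\mu/(\mu+\gamma)}\Delta_\delta^2\le\Delta_{\kappa\delta}^2\le t^2+2\kappa^2\Delta_\delta^2 .$$
As $\gamma>0$, a small fixed $\kappa$ yields $t\ge c\Delta_\delta$. If $m\ge1$, Lemma 5.1 gives $t\le(s_1\cdots s_m)^{1/m}\le cm^{-\mu}$. Thus $m\le c\Delta_\delta^{-1/\mu}$ uniformly in $\varepsilon$, and we let $\varepsilon\to0$. ∎

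*Remark 5.1.* For white noise, Remark 2.1 and Lemma 4.1 give $\gamma=a+1/2$. Mathé and Pereverzev (1999) showed that a difficulty of order $\delta^{-1/(\mu+a+1/2)}$ gives the optimal order of precision. By (c), a difficulty of the same order gives the linear minimax error itself, whether or not $A^*A$ commutes with $L$. Here the design may depend on $A$ and $\delta$.

## 6. Application to Abel's equation

Let $X=L_2(0,1)$ and
$$Ax(t)=\frac1\pi\int_t^1\frac{x(\tau)\,d\tau}{\sqrt{\tau-t}} .$$
As in Mathé and Pereverzev (1999), take $L=(A^*A)^{-1}$ and $\mu=1$. The range of $A$ is dense, and (2.1) holds with $a=1/2$. The singular values of $A$ have the order $k^{-1/2}$, see Vu Kim Tuan and Gorenflo (1994). Hence $l_k\asymp k^{-1}$. This example shows that the effect of Remark 4.1 already occurs in a classical basis.

**Theorem 6.1.** *For white noise, $\Delta_\delta\asymp\delta^{1/2}$ and $n^*(\delta)\asymp\delta^{-1/2}$ as $\delta\to0$. For noise with the eigenvalues $\lambda_k=k^{-2}$ the following hold.*

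1. *In the left singular basis of $A$, $\Delta_\delta\asymp\delta\sqrt{\log(e/\delta)}$.*
2. *In a suitable basis, $\Delta_\delta\asymp(\delta/\log(e/\delta))^{2/3}$.*
3. *In the Haar basis with its usual ordering, $\Delta_\delta=0$. For fixed $\delta$, the linear minimax error based on the averages of $y_\delta$ over $2^j$ equal bins tends to zero as $j\to\infty$.*

*Proof.* The white noise statement is Remark 5.1. Assertion 1 follows from Lemma 4.1 with $T_n\asymp\log(en)$. Assertion 2 is (4.3) with $b=\beta=1$.

For 3 we apply Lemma 4.3(a) with $C_1=0$, so that $\operatorname{ran}T=AX_1$. Every $x\in X_1$ is absolutely continuous on $[0,1]$, by formula (5.6) of Mathé and Pereverzev (1999). Integration by parts gives
$$y(t):=Ax(t)=\frac2\pi\Big(x(1)\sqrt{1-t}-\int_t^1\sqrt{\tau-t}\;x'(\tau)\,d\tau\Big).$$
So $y$ is absolutely continuous and $y(1)=0$.

Let $Q_n$ be the orthogonal projector onto step functions on $n=2^j$ equal bins. Its range is spanned by the first $n$ Haar functions. We have the saturation formula
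$$n\|y-Q_ny\|_{L_1}\to\tfrac14\|y'\|_{L_1}.$$
Indeed, this is immediate for $y\in C^1$, and it extends by density because $n\|y-Q_ny\|_{L_1}\le\|y'\|_{L_1}$.

Suppose that also $y\in\operatorname{ran}C^{1/2}$. Then its Haar coefficients satisfy $\sum_kk^2(y,u_k)^2<\infty$, so $n\|y-Q_ny\|_{L_2}\to0$. Hence $y'=0$, and therefore $y=0$. Lemma 4.3(a) now gives $\Delta_{n,\delta}=s_{n+1}\to0$.

Finally, the risk in (2.2) depends continuously on the design elements. They can therefore be taken to be dyadic step functions, which proves the statement on histograms. ∎
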